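# Gibbs statistics and the geometric law for finite-resolution recordings of noisy conductance-based neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dissipative differential equations with drift of linear growth, in which additive white noise acts on some of the variables (the voltages). The other variables are driven by the voltages and forget their initial values at an integrable rate. Networks of Hodgkin–Huxley neurons are of this type. Each iteration of the Poincaré map receives one of finitely many labels, read from the voltage trace after a positive dead time, which may be arbitrarily short. Return times are assumed to have exponential tails, and we verify this for threshold detection of spikes. We prove that the conditional probability of any future string of labels is determined by the last $n$ labels, up to a relative error that tends to zero uniformly. Consequently, the stationary law of the labels is a Gibbs measure, and runs of labels have geometric tails. These results hold at every noise intensity and require neither a limit cycle nor a Hörmander condition. The integrability assumption cannot be weakened.

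For conductance-based models the errors are exponentially small. This proves the geometric law for the number of spikes in a burst and for the number of small oscillations between spikes, which Hitczenko and Medvedev derived for a linearized map and observed numerically. It also shows that rasters of such networks, recorded with a dead time, are Gibbs measures with Hölder potentials.

## 1. Introduction

Noise can make a periodically firing neuron fire in bursts of random length. It can also make a neuron that oscillates below threshold emit occasional spikes. What one measures in these regimes is a sequence of counts or symbols: the sizes of the bursts, the numbers of small oscillations, or the list of cells active in each time bin. The purpose of this work is to describe the law of such sequences for the standard biophysical equations.

For small noise, the exit time from the basin of a stable equilibrium is approximately exponential [FW, D]. Hitczenko and Medvedev [HM1, HM2] proposed a counterpart for oscillations. They constructed the Poincaré map (PM) of a stable limit cycle under small nondegenerate noise, and obtained an asymptotically geometric exit time for its linearization. For the nonlinear map, their theorem is an upper bound on the probability of leaving at the next step. Berglund and Landon [BL] proved the geometric law for the FitzHugh–Nagumo equations with noise in both variables. A spectral theory of random PMs was developed in [BG, BB]. These three papers use ellipticity, which gives the PM a continuous transition density.

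The models that motivate the problem are not elliptic. In all three examples of [HM2], noise enters only the voltage equations. For such equations the laws of the PM started from two different states may be mutually singular after any number of steps (Remark 6.1). Ergodicity of Hodgkin–Huxley neurons with Ornstein–Uhlenbeck input was obtained in [HLT] from a weak Hörmander condition. Ergodicity does not settle our question, however, because a long burst is an event of exponentially small probability, and one has to condition on it.

Existing theories of conditioned processes use Doeblin-type bounds [CV], hypoellipticity [BCOV], or a Lipschitz killing rate on a bounded metric space [CSV]. The last of these is closest to our method. Here the voltage is unbounded, and the conditioning is by discontinuous threshold events. Filter stability for degenerate systems was proved in [TvH] for almost every observation sequence, assuming nondegenerate observation noise. We need a bound for every sequence, and there is no observation noise.

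A related question concerns the whole spike train. Cessac [C] and Cofré and Cessac [CC] showed that spike trains of integrate-and-fire networks are described by Gibbs distributions. Their models have a reset and linear subthreshold equations. The survey [CMC] asks whether thermodynamic formalism applies to more realistic models, such as those of Hodgkin–Huxley and Morris–Lecar.

We treat both problems for recordings with a finite alphabet and a positive dead time. The main result, Theorem 2.3, says that the recorded sequence loses memory uniformly, in relative error, over all pasts and all futures. The geometric law and the Gibbs property follow from it. The model is assumed to be dissipative, of linear growth, and driven by additive noise in every voltage. The only other hypothesis on it is that, under voltage clamp, the currents forget the initial state at an integrable rate.

The central step is a Harnack inequality. The probability of a string of symbols, however long, changes by a bounded factor when the initial state varies over a set of bounded voltages. We prove it by applying Jensen's inequality at a state where the weighted probability is nearly maximal, after passing to a suitable suffix of the string.

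Several ingredients come from elsewhere. Comparing two hidden states along the same forced trajectory by Girsanov's theorem is the idea of [EMS, BM]. The choice of the suffix resembles Pliss's lemma [P]. The role of Harnack inequalities for survival probabilities is emphasized in [CV, CSV]. We also use the weighted seminorm of [HaM] and a renewal inequality in the spirit of [BFG].

Section 2 gives the assumptions and the results. Section 3 contains estimates for one iteration of the PM, and Section 4 proves the Harnack inequality. The theorems are proved in Section 5. In Section 6 we apply them to bursting, mixed-mode oscillations and network rasters. Section 7 discusses their scope.

## 2. Assumptions and results

### 2.1. The model

The state is $x=(v,y)\in\mathbb R^m\times Y$, where $Y$ is a measurable space. We call $v$ the voltage and $y$ the hidden state. They obey

$$dv_t=F(v_t,y_t)\,dt+\sigma P\,dW_t,\qquad y_t=\Phi_t(y_0;v). \tag{2.1}$$

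Here $W$ is a standard Wiener process in $\mathbb R^m$, $P$ is a constant invertible matrix, $\sigma>0$ is arbitrary, and $F$ is measurable.

The map $\Phi_t(y;v)\in Y$ is defined for all continuous paths $v$. It is jointly measurable, depends only on $v|_{[0,t]}$, and satisfies

$$\Phi_0(y;v)=y,\qquad \Phi_{t+s}(y;v)=\Phi_s(\Phi_t(y;v);v_{t+\cdot}).$$

In applications it is the solution map of the gating equations $\dot y=G(v,y)$.

Put $\omega(x)=\omega(v)=1+|v|^2$. We make two assumptions.

**(A1)** For some $K>0$ and all $(v,y)$,
$$|F(v,y)|^2\le K\omega(v),\qquad v\cdot F(v,y)\le K-|v|^2/K.$$

**(A2)** There is a nonincreasing function $\delta:[0,\infty)\to(0,\infty)$ with $\int_0^\infty\delta(t)\,dt<\infty$ such that, for every continuous path $v$, all $y,y'\in Y$ and all $t\ge0$,
$$|F(v_t,\Phi_t(y;v))-F(v_t,\Phi_t(y';v))|\le\delta(t)\,\omega(v_t)^{1/2}. \tag{2.2}$$

Condition (A2) concerns a prescribed voltage. It says nothing about the stability of the full system, whose deterministic dynamics may be multistable or chaotic.

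By linear growth and Girsanov's theorem, (2.1) has a weak solution that is unique in law [KS, Corollary 3.5.16 and §5.3.B]. We denote its law on $C([0,\infty),\mathbb R^m)$ by $\mathbb P_x$. On finite time intervals, $\mathbb P_x$ is equivalent to the law of $v_0+\sigma PW$. The density is a multiplicative functional, so $x_t=(v_t,y_t)$ is a strong Markov process.

### 2.2. The Poincaré map

Fix a dead time $\Delta>0$ and a finite alphabet $\mathcal A$. A *recording* consists of a stopping time $\tau\ge\Delta$ of the voltage path and a letter $a\in\mathcal A$ determined measurably by the path up to time $\tau$. We require the following.

**(R1)** Paths that coincide on $[\Delta,\infty)$ have the same $\tau$ and the same $a$.

**(R2)** $\mathbb P_x(\tau>t)\le K\omega(x)e^{-t/K}$ for all $x$ and $t$, after enlarging $K$ if necessary.

**(R3)** Each letter has positive probability for at least one initial state.

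Condition (R3) only discards letters that never occur. The main example of $\tau$ is the time of the next spike, for which (R2) follows from (A1) by Lemma 6.2. A dead time is also part of the definition of the return time in [HM2].

Set
$$\tau_0=0,\qquad \tau_{k+1}=\tau_k+\tau(v_{\tau_k+\cdot}),\qquad a_{k+1}=a(v_{\tau_k+\cdot}).$$
The Markov chain $X_k=x_{\tau_k}$ is the PM, and $(a_k)_{k\ge1}$ is the *record*.

A *word* $w=(A_1,\dots,A_n)$ is a finite, possibly empty, sequence of nonempty subsets of $\mathcal A$. Its length is $|w|=n$. We identify $w$ with the event $\{a_1\in A_1,\dots,a_n\in A_n\}$, and letters with singletons. We write $*$ for the entry $\mathcal A$, which imposes no condition. Juxtaposition denotes concatenation, and
$$\mathbb P_x(z\mid w):=\mathbb P_x(wz)/\mathbb P_x(w)$$
is the probability that $z$ follows $w$.

### 2.3. Statistics of the randomly perturbed PM

**Definition 2.1** [HM1, HM2]. A random variable $N$ with values in the positive integers is *asymptotically geometric* with parameter $p\in(0,1)$ if $\mathbb P(N=n)/\mathbb P(N\ge n)\to p$.

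The three theorems below involve one nonincreasing sequence $\varepsilon_n\to0$. It depends on the model, including $\sigma$, and on the recording. One can take

$$\varepsilon_n=\theta^n\ \text{ for some }\theta<1\quad\text{if }\delta(t)=O(e^{-\gamma t}),\ \gamma>0;\qquad \varepsilon_n=(1+n)^{1-\alpha}\quad\text{if }\delta(t)=O(t^{-\alpha}),\ \alpha>1. \tag{2.3}$$

We begin with the length of a run.

**Theorem 2.2.** *Assume (A1), (A2) and (R1)–(R3). For every proper nonempty subset $A\subset\mathcal A$ there is $p\in(0,1)$ with the following property. Let $x$ be any state, let $\nu$ be a $\mathbb P_x$-a.s. finite stopping time of the record, and put*
$$N=\min\{n\ge1:\ a_{\nu+n}\notin A\}.$$
*Then, for some $c=c(x,\nu)>0$,*

$$\frac{\mathbb P_x(N=n)}{\mathbb P_x(N\ge n)}=p\,(1+O(\varepsilon_{n-1})),\qquad \mathbb P_x(N>n)=c\,(1-p)^n(1+O(\varepsilon_n)). \tag{2.4}$$

*In particular, $N$ is asymptotically geometric, with a parameter that depends neither on $x$ nor on $\nu$.*

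This is a consequence of our main result.

**Theorem 2.3.** *Assume (A1), (A2) and (R1)–(R3). Every word has positive probability from every state. For each $R$ there is $C_R$ such that*

$$\bigl|\log\mathbb P_x(z\mid uw)-\log\mathbb P_{x'}(z\mid u'w)\bigr|\le C_R\,\varepsilon_{|w|} \tag{2.5}$$

*for all words $u,u',w,z$ and all states with $\omega(x),\omega(x')\le R$.*

The words in (2.5) may be arbitrarily long and arbitrarily unlikely. This uniformity determines the structure of the stationary record.

**Theorem 2.4.** *Assume (A1), (A2) and (R1)–(R3). There are a stationary probability measure $\mu$ on $\mathcal A^{\mathbb Z}$, a continuous function $\varphi(\dots,a_{-1},a_0)$ and a constant $C$ with the following properties.*

1. *$|\log\mathbb P_x(*^nz)-\log\mu(z)|\le C_R\,\varepsilon_n$ for all words $z$, whenever $\omega(x)\le R$.*
2. *$\mu(a_0\mid a_{-1},a_{-2},\dots)=e^{\varphi}$ almost surely. The values of $\varphi$ on two sequences that agree in positions $-n,\dots,0$ differ by at most $C\varepsilon_n$.*
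3. *$\mu$ is a Gibbs measure in the sense of Bowen [B]: for every two-sided sequence and every $n$,*
$$C^{-1}\le\mu(a_1\dots a_n)\exp\Bigl(-\sum_{k=1}^n\varphi(\dots,a_{k-1},a_k)\Bigr)\le C.$$
4. *$\mu$ is $\psi$-mixing: $|\mu(u*^nz)-\mu(u)\mu(z)|\le C\varepsilon_n\,\mu(u)\mu(z)$ for all words $u,z$.*

Integrability of $\delta$ plays the role of Ruelle's summability condition for one-dimensional lattice gases [R]. No weaker decay suffices.

**Proposition 2.5.** *Let $\delta:[0,\infty)\to(0,\infty)$ be nonincreasing, with $\delta(t)\to0$ and $\int_0^\infty\delta=\infty$. There are a model satisfying (A1) and (2.2), a recording satisfying (R1)–(R3), a state $x$ and a set $A$ such that, with $\nu=0$, the probability $\mathbb P_x(N>n)$ is not asymptotic to $c\lambda^n$ for any $c,\lambda>0$. For this model, (2.5) fails for every sequence $\varepsilon_n\to0$.*

## 3. The one-step estimates

Below, constants may depend on the model and the recording. They do not depend on words, states or step indices. We write $\mathcal F_k$ for the $\sigma$-field of the path up to $\tau_k$, and $\omega_k=\omega(X_k)$.

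### 3.1. Exponential moments

Call a progressively measurable process $\chi$ *admissible* if $|\chi_t|^2\le\omega(v_t)$. For such a process put

$$\xi_k=\Bigl|\int_{\tau_k}^{\tau_{k+1}}\chi_t\cdot dW_t\Bigr|+\int_{\tau_k}^{\tau_{k+1}}\omega(v_t)\,dt.$$

All estimates of $\xi_k$ will be uniform in $\chi$.

**Lemma 3.1.** *There are $\eta,\kappa>0$, $\rho\in(0,1)$ and $C$ such that*

$$\mathbb E_x\bigl[e^{\kappa\xi_k+s\omega_{k+1}}\mid\mathcal F_k\bigr]\le Ce^{\rho s\omega_k},\qquad s\in\{\eta,2\eta\}. \tag{3.1}$$

*Proof.* By (A1) and Itô's formula, there is $K_1$ such that $\omega(v_t)$ has drift at most $K_1-2\omega/K$ and quadratic variation at most $K_1\omega\,dt$. Hence, for $0<s\le s_0:=(KK_1)^{-1}$, the drift of $e^{s\omega(v_t)}$ is at most

$$s\,e^{s\omega}\,(K_1-\omega/K). \tag{3.2}$$

We use (3.2) three times, in each case with localization and Fatou's lemma.

First, replace $s$ by $s(t)=se^{-(\Delta-t)/K}$ on $[0,\Delta]$. The derivative of $s(t)$ cancels the term $-\omega/K$ in (3.2). Therefore
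$$\mathbb E_xe^{s\omega(v_\Delta)}\le Ce^{\rho_0s\omega(x)},\qquad \rho_0=e^{-\Delta/K}.$$

Second, (3.2) is bounded above by a constant, and $\mathbb E_x\tau\le K^2\omega(x)$ by (R2). Thus

$$\mathbb E_xe^{s\omega_1}\le\mathbb E_xe^{s\omega(v_\Delta)}+C\,\mathbb E_x\tau\le C_se^{\rho_0s\omega(x)}. \tag{3.3}$$

Third, $\exp\bigl(s\omega(v_t)+s\int_0^t(\omega/K-K_1)\bigr)$ is a supermartingale. Put $J_k=\int_{\tau_k}^{\tau_{k+1}}\omega(v_t)\,dt$. For a small fixed $s$, the Cauchy–Schwarz inequality and (R2) give
$$\mathbb E_xe^{sJ_0/(2K)}\le e^{s\omega(x)/2}\bigl(\mathbb E_xe^{sK_1\tau}\bigr)^{1/2}\le e^{C\omega(x)}.$$
By the Markov property, the same bound holds for $J_k$ given $\mathcal F_k$, with $\omega_k$ in place of $\omega(x)$.

The stochastic integral $M_k$ in the definition of $\xi_k$ has quadratic variation at most $J_k$. Hence
$$\mathbb E_x[e^{\pm tM_k}\mid\mathcal F_k]\le\mathbb E_x[e^{2t^2J_k}\mid\mathcal F_k]^{1/2}.$$
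It follows that $\mathbb E_x[e^{\kappa_0\xi_k}\mid\mathcal F_k]\le e^{C\omega_k}$ for some $\kappa_0>0$. By Jensen's inequality,
$$\mathbb E_x[e^{2\kappa\xi_k}\mid\mathcal F_k]\le e^{2C\kappa\omega_k/\kappa_0}\qquad\text{for }2\kappa\le\kappa_0.$$

Take $\eta=s_0/4$, and combine this bound with (3.3), applied at $2s$, by the Cauchy–Schwarz inequality. For small $\kappa$ we obtain (3.1) with $\rho=(1+\rho_0)/2$. ∎

Iterating (3.1), with Jensen's inequality for the second estimate, gives

$$\mathbb E_x\exp\Bigl(\kappa\sum_{i<k}\xi_i+\eta\omega_k\Bigr)\le C^ke^{\eta\omega(x)},\qquad \mathbb E_xe^{\eta\omega_k}\le Ce^{\rho^k\eta\omega(x)}. \tag{3.4}$$

### 3.2. The change of the initial state

Let $x=(v_0,y)$ and $x'=(v_0',y')$. With a path $v$ starting at $v_0$ we associate
$$v'_t=v_t+(1-t/\Delta)_+(v_0'-v_0),\qquad x'_t=(v'_t,\Phi_t(y';v')).$$
Let $\mathbb P'$ be the law of $v$ when $v'$ has law $\mathbb P_{x'}$.

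By (R1), the paths $v$ and $v'$ have the same times $\tau_k$ and the same record. Thus $\mathbb P'(w)=\mathbb P_{x'}(w)$ for every word. Under $\mathbb P'$, the chain $X_k'=x'_{\tau_k}$ is the PM started at $x'$. For $k\ge1$ it has the same voltage as $X_k$.

Each $\tau_k$ is finite under both laws. By Girsanov's theorem,

$$Z_k:=\frac{d\mathbb P'}{d\mathbb P_x}\Big|_{\mathcal F_k}=\exp\Bigl(\int_0^{\tau_k}g_t\cdot dW_t-\frac12\int_0^{\tau_k}|g_t|^2dt\Bigr),$$

where
$$g_t=(\sigma P)^{-1}\bigl(F(x_t')-F(x_t)+\Delta^{-1}(v_0'-v_0)\mathbf 1_{t<\Delta}\bigr).$$
We use (A1) before time $\Delta$, and apply (A2) to the two hidden states at time $\Delta$ afterwards. This gives

$$|g_t|^2\le C\bigl(\omega(v_t)+\omega(x)+\omega(x')\bigr)\quad(t<\Delta),\qquad |g_t|\le C\delta(t-\Delta)\,\omega(v_t)^{1/2}\quad(t\ge\Delta). \tag{3.5}$$

Set $\delta_0=\delta(0)$ and $\delta_k=\delta((k-1)\Delta)$ for $k\ge1$. This sequence is nonincreasing and summable. Suppose that $\omega(x),\omega(x')\le R$. Since $\tau_k\ge k\Delta$, we can write $g_t=C_R\delta_k\chi_t$ on $[\tau_k,\tau_{k+1})$, with $\chi$ admissible. Consequently, with a new constant,

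$$|\log Z_n|\le C_R\sum_{k<n}\delta_k\xi_k. \tag{3.6}$$

We need two standard inequalities for the relative entropy $H=H(\mathbb M\,|\,\mathbb M')$ of two probability measures:

$$\mathbb M(E)\log\frac1{\mathbb M'(E)}\le H+\log2,\qquad \|\mathbb M-\mathbb M'\|\le2-e^{-H}. \tag{3.7}$$

Here $\|\mathbb M-\mathbb M'\|$ is the total mass of $|\mathbb M-\mathbb M'|$. The first inequality follows by restricting both measures to the partition $\{E,E^c\}$. The second is the Bretagnolle–Huber inequality [T, Lemma 2.6].

**Lemma 3.2.** *There are $R_0\ge1$ and $C_1>0$ such that*
$$\mathbb P_{x'}(a_1=a,\ \omega_1\le R_0)\ge e^{-C_1\omega(x')}$$
*for every state $x'$ and every letter $a$.*

*Proof.* Since $\mathcal A$ is finite, it suffices to treat one letter. By (R3), we can fix $x$ and $R_0$ so that $E=\{a_1=a,\ \omega_1\le R_0\}$ has positive $\mathbb P_x$-probability. By (3.5) and $\mathbb E_xJ_0<\infty$, the relative entropy on $\mathcal F_1$ satisfies
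$$H(\mathbb P_x\,|\,\mathbb P')=\tfrac12\,\mathbb E_x\int_0^{\tau}|g_t|^2dt\le C\omega(x').$$
Since $\mathbb P'(E)=\mathbb P_{x'}(E)$, the claim follows from (3.7). ∎

## 4. The Harnack inequality

Write $h_w(x)=\mathbb P_x(w)$, and define
$$S(w)=\sup_x h_w(x)e^{-\eta\omega(x)},\qquad I(w)=\inf_{\omega(x)\le R_0}h_w(x).$$
Let $w^{(k)}$ be the word $w$ with its first $k$ entries deleted. It is empty for $k\ge|w|$, and $h_\emptyset=1$.

Lemma 3.2 and the Markov property give

$$h_w(x)\ge e^{-C_1\omega(x)}I(w^{(1)}),\qquad I(w)\ge e^{-Bk}I(w^{(k)}),\qquad B:=C_1R_0. \tag{4.1}$$

In particular, all words have positive probability. In the other direction, (3.4) gives

$$h_w(x)\le\mathbb E_xh_{w^{(k)}}(X_k)\le CS(w^{(k)})\,e^{\rho^k\eta\omega(x)}. \tag{4.2}$$

Let $\mathbb Q^w_x$ denote $\mathbb P_x$ conditioned on the event $w$, and also the corresponding expectation. By the Markov property,

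$$\frac{d\mathbb Q_x^w}{d\mathbb P_x}\Big|_{\mathcal F_k}\le\frac{h_{w^{(k)}}(X_k)}{h_w(x)}\le\frac{S(w^{(k)})\,e^{\eta\omega_k}}{h_w(x)}. \tag{4.3}$$

**Theorem 4.1.** *Under (A1), (A2) and (R1)–(R3), there is $C$ such that $S(w)\le C\,I(w)$ for every word $w$.*

*Proof.*

1. Suppose first that
$$S(w^{(k)})\le e^{Bk}S(w)\qquad\text{for all }k\ge0. \tag{4.4}$$
Choose $x$ with $h_w(x)\ge\frac12S(w)e^{\eta\omega(x)}$. By (4.2) and (4.4) with $k=1$, we have $e^{(1-\rho)\eta\omega(x)}\le2Ce^B$. Hence $\omega(x)\le R_1$, where $R_1$ does not depend on $w$.

2. Let $\mathbb Q=\mathbb Q_x^w$. By (4.3), (4.4) and (3.4),
$$\mathbb Q\exp\Bigl(\kappa\sum_{i<k}\xi_i\Bigr)\le2e^{Bk}C^k.$$
Jensen's inequality yields $\sum_{i<k}\mathbb Q\xi_i\le Ck$ for all $k\ge1$. Since $\delta_k$ decreases to zero, summation by parts gives
$$\sum_{i\ge0}\delta_i\,\mathbb Q\xi_i=\sum_{k\ge1}(\delta_{k-1}-\delta_k)\sum_{i<k}\mathbb Q\xi_i\le C\sum_{i\ge0}\delta_i<\infty.$$

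3. Let $\omega(x')\le R_0$ and $n=|w|$. We apply (3.6) with $R=\max(R_0,R_1)$, and then step 2:
$$\frac{h_w(x')}{h_w(x)}=\mathbb QZ_n\ge\exp(\mathbb Q\log Z_n)\ge C^{-1}.$$
Since $h_w(x)\ge S(w)/2$, the theorem holds for all words satisfying (4.4).

4. For an arbitrary word $w$, choose $k\ge0$ that maximizes $e^{-Bk}S(w^{(k)})$. The maximum exists because $S(w^{(k)})$ is constant for $k\ge|w|$. By maximality, the word $w^{(k)}$ satisfies (4.4). Therefore, by step 3 and (4.1),
$$S(w)\le e^{-Bk}S(w^{(k)})\le Ce^{-Bk}I(w^{(k)})\le C\,I(w).\qquad∎$$

The theorem allows us to control the PM under conditioning on an arbitrary word.

**Lemma 4.2.** *There are $r\ge1$, $\rho_1\in(0,1)$, $\kappa_1>0$ and $C$ such that, for all $w$, $x$ and $k$,*

$$e^{-C\omega(x)}\le h_w(x)/S(w)\le C\omega(x)^r, \tag{4.5}$$

$$\mathbb Q_x^we^{\eta\omega_k}\le\exp\bigl(C+C\rho_1^k\,\omega(x)\bigr),\qquad \mathbb Q_x^we^{\kappa_1\xi_k}\le e^{C\omega(x)}. \tag{4.6}$$

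*Proof.* By (4.2) we have $S(w)\le CS(w^{(1)})$. Theorem 4.1, (4.1) and the bound $I(w)\le e^{\eta R_0}S(w)$ give

$$S(w^{(k)})\le Ce^{Bk}S(w). \tag{4.7}$$

The lower bound in (4.5) follows from (4.1), since $S(w)\le CS(w^{(1)})\le C'I(w^{(1)})$. For the upper bound, use (4.2) and (4.7) with the smallest $k$ such that $\rho^k\omega(x)\le1$. One can take $r=\max(1,B/|\log\rho|)$.

Let $\mathbb Q=\mathbb Q_x^w$ and
$$U_k=2\eta\omega_k+\log\frac{S(w^{(k)})}{h_{w^{(k)}}(X_k)}.$$
The definition of $S$ and (4.5) show that $\eta\omega_k\le U_k\le C\omega_k$. Given $\mathcal F_k$, the conditional density of $\mathbb Q$ on $\mathcal F_{k+1}$ is at most $h_{w^{(k+1)}}(X_{k+1})/h_{w^{(k)}}(X_k)$. Hence, by (3.1) and (4.7),

$$\mathbb Q[e^{U_{k+1}}\mid\mathcal F_k]\le\frac{CS(w^{(k+1)})\,e^{2\rho\eta\omega_k}}{h_{w^{(k)}}(X_k)}\le Ce^{U_k-2\eta(1-\rho)\omega_k}\le Ce^{\rho_1U_k}$$

for some $\rho_1\in(0,1)$. By Jensen's inequality, $\mathbb Qe^{U_{k+1}}\le C(\mathbb Qe^{U_k})^{\rho_1}$. Iteration proves the first estimate in (4.6).

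The same density bound, together with (3.1), (4.5) and (4.7), gives $\mathbb Q[e^{\kappa\xi_k}\mid\mathcal F_k]\le e^{C\omega_k}$. By Jensen's inequality, $\mathbb Q[e^{\kappa_1\xi_k}\mid\mathcal F_k]\le e^{\eta\omega_k}$ for small $\kappa_1$. The second estimate in (4.6) now follows from the first. ∎

A bound $\mathbb Qe^{\Theta}\le e^M$ implies $\mathbb Q(\Theta>M+t)\le e^{-t}$. Therefore (4.6) yields, for each finite $q\ge1$,

$$\|\omega_k\|_{L^q(\mathbb Q_x^w)}\le C_q\bigl(1+\rho_1^k\,\omega(x)\bigr),\qquad \|\xi_k\|_{L^q(\mathbb Q_x^w)}\le C_q\,\omega(x). \tag{4.8}$$

## 5. The loss of memory

### 5.1. Proof of Theorem 2.3

Fix a word $z$. All constants below are independent of it. For a word $w$ of length $n$, define
$$f_w(x)=\frac{\mathbb P_x(z\mid w)}{S(z)}=\mathbb Q_x^w\psi,\qquad\text{where }\ \psi=\frac{\mathbf 1_{*^nz}}{S(z)}.$$
By the Markov property,

$$\mathbb Q_x^w[\psi\mid\mathcal F_k]=f_{w^{(k)}}(X_k),\qquad 0\le k\le n. \tag{5.1}$$

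Put $V=\omega^r$. We take $k=n$ in (5.1) and apply (4.5) to $f_\emptyset=h_z/S(z)$. With (4.8) and Jensen's inequality, this gives

$$e^{-C\omega(x)}\le f_w(x)\le CV(x). \tag{5.2}$$

By (4.8), there are $L\ge1$ and $j_0\ge1$ such that, for all $w$ and $x$,

$$\mathbb Q_x^wV(X_j)\le\tfrac14V(x)+L,\qquad j\ge j_0. \tag{5.3}$$

The proof rests on two lemmas. The first shows that conditioned laws overlap.

**Lemma 5.1.** *There is $c_0\in(0,1)$ with the following property. Let $V(x)+V(x')\le8L$, and let $w$ be any word. Let $\mathbb Q$ and $\mathbb Q'$ be the measures $\mathbb P_x$ and $\mathbb P'$ of §3.2 conditioned on $w$. Then $\|\mathbb Q-\mathbb Q'\|\le2-2c_0$ on $\mathcal F_{|w|}$.*

Set $\beta=c_0/(4L)$. Following [HaM], define
$$[f]=\sup_{x,x'}\frac{|f(x)-f(x')|}{2+\beta V(x)+\beta V(x')}.$$
If $[f]<\infty$, the closed intervals with centers $f(x)$ and radii $[f](1+\beta V(x))$ meet pairwise. They therefore have a common point $c_f$, and

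$$|f-c_f|\le[f]\,(1+\beta V). \tag{5.4}$$

Let $b_n$ be the supremum of $[f_w]$ over all $z$ and all $w$ of length $n$. Put $b_n=1$ for $n<0$. By (5.2), the sequence $(b_n)$ is bounded.

For $j\ge1$, call two states *$j$-close* if they have the same voltage and if, along every continuous path starting from that voltage,
$$|F(x_t)-F(x_t')|\le\delta\bigl(t+(j-1)\Delta\bigr)\,\omega(v_t)^{1/2}.$$

**Lemma 5.2.** *There are $j_1$ and $C$ such that, for $j\ge j_1$, for $j$-close states $x,x'$ and for $|w|=n$,*
$$|f_w(x)-f_w(x')|\le Ce^{\eta\omega(x)}\sum_{k\ge0}\delta_{j+k}\,b_{n-k-1}.$$

We deduce the theorem first and then prove the lemmas.

*Proof of Theorem 2.3.* Positivity was shown in (4.1). Let $n=|w|\ge j\ge\max(j_0,j_1)$. Write $f=f_{w^{(j)}}$ and $\Sigma=V(x)+V(x')$.

1. Suppose that $\Sigma\ge8L$, so that $\beta\Sigma\ge2c_0$. By (5.1), (5.3) and (5.4),
$$|f_w(x)-f_w(x')|\le b_{n-j}\bigl(2+\beta(\Sigma/4+2L)\bigr)\le b_{n-j}(2+\beta\Sigma/2)\le(1-c_0/4)\,b_{n-j}\,(2+\beta\Sigma).$$

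2. Suppose that $\Sigma<8L$. In the notation of Lemma 5.1, (5.1) gives
$$f_w(x)-f_w(x')=(\mathbb Q-\mathbb Q')\bigl[f(X_j)-c_f\bigr]+\mathbb Q'\bigl[f(X_j)-f(X_j')\bigr].$$
Since $V(X_j)=V(X_j')$, Lemma 5.1, (5.3) and (5.4) bound the modulus of the first term by
$$b_{n-j}(2-2c_0+4\beta L)=(2-c_0)\,b_{n-j}.$$
The hidden parts of $X_j$ and $X_j'$ have been driven by the same voltage for a time $\tau_j-\Delta\ge(j-1)\Delta$. By (A2), these states are $j$-close. Lemma 5.2, applied to $w^{(j)}$, and (4.6) bound the modulus of the second term by $C_2\sum_{i\ge j}\delta_ib_{n-i-1}$. The constant $C_2$ does not depend on $j$.

3. Together, the two cases give
$$b_n\le(1-c_0/4)\,b_{n-j}+C_2\sum_{i\ge j}\delta_i\,b_{n-i-1},\qquad n\ge j. \tag{5.5}$$
Fix $j$ so large that $C_2\sum_{i\ge j}\delta_i\le c_0/8$. Then (5.5) has the form $b_n\le\sum_{i\ge1}\pi_ib_{n-i}$, with $\bar\pi=\sum_i\pi_i<1$. Let $\zeta_1,\zeta_2,\dots$ be independent random variables with law $(\pi_i/\bar\pi)$. Iterating (5.5) until the index falls below $j$, we obtain
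$$b_n\le C\varepsilon_n,\qquad \varepsilon_n:=\sum_{k\ge0}\bar\pi^k\,\mathrm{Prob}(\zeta_1+\dots+\zeta_k>n-j).$$
By dominated convergence, $\varepsilon_n$ decreases to zero.

   If $\delta$ decays exponentially, then $\bar\pi\,\mathrm Ee^{t\zeta_1}<1$ for small $t>0$, and Markov's inequality gives $\varepsilon_n=O(e^{-tn})$. If $\delta(t)=O(t^{-\alpha})$ and $n>j$, the probability in the sum is at most
$$k\,\mathrm{Prob}\bigl(\zeta_1>(n-j)/k\bigr)\le Ck^\alpha(n-j)^{1-\alpha}.$$
This proves (2.3).

4. By (5.1), $f_{uw}(x)=\mathbb Q_x^{uw}f_w(X_{|u|})$. For $\omega(x)\le R$, (5.4) and (4.8) give
$$|f_{uw}(x)-c_{f_w}|\le C_R\,b_{|w|}.$$
The same bound holds for $f_{u'w}(x')$. Both $f_{uw}(x)$ and $f_{u'w}(x')$ are at least $e^{-CR}$, by (5.2). Taking logarithms proves (2.5). ∎

*Proof of Lemma 5.1.* Let $n=|w|$. On $\mathcal F_n$ we have $d\mathbb Q'/d\mathbb Q=Z_nh_w(x)/h_w(x')$. By (3.6), (4.8) and (4.5),
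$$H(\mathbb Q\,|\,\mathbb Q')=-\mathbb Q\log Z_n+\log\frac{h_w(x')}{h_w(x)}\le C.$$
The second inequality in (3.7) completes the proof. ∎

*Proof of Lemma 5.2.* Use §3.2 for the pair $x,x'$. The initial voltages agree, so no shift is needed. By $j$-closeness, $|g_t|\le C\delta_{j+k}\,\omega(v_t)^{1/2}$ on $[\tau_k,\tau_{k+1})$. Thus
$$|\log(Z_{k+1}/Z_k)|\le C_3\,\delta_{j+k}\,\xi_k$$
for a suitable admissible process, with $C_3$ independent of $j$. Put
$$\Lambda=C_3\sum_{k\ge0}\delta_{j+k}\xi_k,\qquad d_j=\sum_{i\ge j}\delta_i.$$
Then $|\log Z_k|\le\Lambda$ and $|Z_{k+1}-Z_k|\le C_3\delta_{j+k}\xi_ke^\Lambda$. By convexity,
$$e^{4\Lambda}\le\sum_{k\ge0}\frac{\delta_{j+k}}{d_j}\,e^{4C_3d_j\xi_k}.$$

Take $j$ so large that $4C_3d_j\le\kappa_1$. Let $\widetilde{\mathbb Q}$ be either $\mathbb Q:=\mathbb Q_x^w$ or $\mathbb Q_x^{wz}$. By (4.6) and Jensen's inequality, $\widetilde{\mathbb Q}e^{4\Lambda}\le e^{Cd_j\omega(x)}$. Hölder's inequality and (4.8) then give

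$$\|Z_{k+1}-Z_k\|_{L^2(\widetilde{\mathbb Q})}\le C\delta_{j+k}\,\omega(x)\,e^{Cd_j\omega(x)}=:D_k. \tag{5.6}$$

Let $n'=|wz|$. We have $\mathbb QZ_{n'}\ge e^{-\mathbb Q\Lambda}\ge e^{-Cd_j\omega(x)}$ and $f_w(x')=\mathbb Q[Z_{n'}\psi]/\mathbb QZ_{n'}$. Hence

$$f_w(x')-f_w(x)=\frac1{\mathbb QZ_{n'}}\sum_{k<n'}\mathrm{Cov}_{\mathbb Q}(Z_{k+1}-Z_k,\ \psi). \tag{5.7}$$

If $k<n$, then (5.1) allows us to replace $\psi$ in the covariance by $f_{w^{(k+1)}}(X_{k+1})$. By (5.4), (4.8) and (5.6), the modulus of the covariance is at most $CD_kV(x)\,b_{n-k-1}$.

If $k\ge n$, we write the covariance as
$$f_w(x)\,(\mathbb Q_x^{wz}-\mathbb Q)[Z_{k+1}-Z_k].$$
The same bound follows from (5.2) and (5.6), because now $b_{n-k-1}=1$.

Substitution in (5.7) gives
$$|f_w(x')-f_w(x)|\le C\omega(x)^{r+1}e^{Cd_j\omega(x)}\sum_{k\ge0}\delta_{j+k}\,b_{n-k-1}.$$
For large $j$ we have $Cd_j\le\eta/2$, and the lemma follows. ∎

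### 5.2. Proofs of Theorems 2.2 and 2.4

*Proof of Theorem 2.2.* Let $A^n$ be the word consisting of $n$ copies of $A$. By (2.5), the sequence $\log\mathbb P_x(z\mid uA^n)$ is Cauchy in $n$. Its limit, which we call $\log\lambda(z)$, does not depend on $x$ or $u$. Moreover,

$$\mathbb P_x(z\mid uA^n)=\lambda(z)\,e^{O(\varepsilon_n)} \tag{5.8}$$

uniformly in $u$ and $z$. The numbers $p=\lambda(\mathcal A\setminus A)$ and $\lambda(A)$ are positive and sum to one. The product rule for conditional probabilities gives $\lambda(A^k)=(1-p)^k$.

Put $c_n(u)=(1-p)^{-n}\,\mathbb P_x(A^n\mid u)$, so that $c_0(u)=1$. Taking $z=A^k$ in (5.8), we find
$$|\log c_{n+k}(u)-\log c_n(u)|=O(\varepsilon_n)$$
uniformly in $k$ and $u$. Hence $c_n(u)=c(u)e^{O(\varepsilon_n)}$, where $c(u)$ is bounded away from zero and infinity.

This bound, and (5.8) with $z=\mathcal A\setminus A$, prove (2.4) conditionally on $a_1\dots a_\nu=u$, with errors uniform in $u$. Averaging over $u$ completes the proof. ∎

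*Proof of Theorem 2.4.* By (2.5) with $w=*^n$, the sequence $\log\mathbb P_x(*^nz)$ converges at the rate stated in part 1. Its limit $\log\mu(z)$ does not depend on $x$. The function $\mu$ is additive on cylinders and satisfies $\mu(*z)=\mu(z*)=\mu(z)$. It therefore defines a stationary measure on $\mathcal A^{\mathbb Z}$.

Prefix $u$ and $u'$ in (2.5) by $*^k$, and let $k\to\infty$. This gives

$$|\log\mu(z\mid uw)-\log\mu(z\mid u'w)|\le C\varepsilon_{|w|}. \tag{5.9}$$

Consequently, $\log\mu(a_0\mid a_{-n}\dots a_{-1})$ converges uniformly, with error $O(\varepsilon_n)$, to a function $\varphi$. Together with martingale convergence, this proves part 2.

For part 3, take $w$ and $u'$ empty in (5.9), with $u=a_{-k}\dots a_0$ and $z=a_1\dots a_n$, and let $k\to\infty$. For part 4, take $w=*^n$ and $u'$ empty. ∎

### 5.3. Proof of Proposition 2.5

Take $m=1$, $\sigma=P=1$ and $Y=[0,\infty]$. Put
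$$\Phi_t(y;v)=y+t,\qquad F(v,y)=-v+\delta(y),\qquad \delta(\infty):=0.$$
Let $\tau=\Delta=1$, $a=\mathbf 1_{v_1>0}$ and $A=\{1\}$. Then (A1), (2.2) and (R1)–(R3) hold, and
$$\{N>n\}=E_n:=\{v_1>0,\dots,v_n>0\}.$$

Let $x=(0,0)$, and let $\mathbb P^\infty$ be the law started from $(0,\infty)$. Theorem 2.2 applies to the model restricted to $Y=\{\infty\}$. Hence $\mathbb P^\infty(E_n)\sim c\lambda_0^n$ for some $c>0$ and $\lambda_0\in(0,1)$.

Under $\mathbb P^\infty$, the variables $v_k-e^{-1}v_{k-1}$ are independent centered Gaussians with a common variance $s^2$. Under $\mathbb P_x$, their means are
$$\gamma_k=\int_{k-1}^ke^{t-k}\delta(t)\,dt.$$
The sequence $\gamma_k$ is nonincreasing, tends to zero, and has infinite sum. The likelihood ratio $L_n$ of $(v_1,\dots,v_n)$ is given by
$$s^2\log L_n=\sum_{k\le n}\gamma_k(v_k-e^{-1}v_{k-1})-\frac12\sum_{k\le n}\gamma_k^2.$$
On $E_n$, the first sum is at least $(1-e^{-1})\sum_{k\le n}\gamma_kv_k$.

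Under $\mathbb P^\infty(\cdot\mid E_n)$, and given the other coordinates, $v_k$ is a Gaussian variable conditioned to be positive. That Gaussian has nonnegative mean and variance at least $s^2/2$. So the conditional expectation of $v_k$ is bounded below by a positive constant. Jensen's inequality gives
$$\frac{\mathbb P_x(E_n)}{\mathbb P^\infty(E_n)}\ge\exp\Bigl(c'\sum_{k\le n}\gamma_k-C\sum_{k\le n}\gamma_k^2\Bigr)\to\infty.$$

On the other hand, for each $q>1$, Hölder's inequality gives
$$\mathbb P_x(E_n)\le\mathbb P^\infty(E_n)^{1-1/q}\exp\Bigl(\frac{q-1}{2s^2}\sum_{k\le n}\gamma_k^2\Bigr),$$
and the last factor is $e^{o(n)}$. Thus $\mathbb P_x(E_n)^{1/n}\to\lambda_0$, while $\lambda_0^{-n}\mathbb P_x(E_n)\to\infty$. This rules out asymptotics of the form $c\lambda^n$. Since (2.4) was derived from (2.5) alone, (2.5) fails as well. ∎

## 6. Applications

### 6.1. Conductance-based networks

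Consider $m\ge1$ cells governed by

$$C_i\dot v_i=I_i-\sum_sg_{is}(v,y)(v_i-E_{is})+\sum_jc_{ij}(v_j-v_i)+\sigma\dot W_i,\qquad \dot y_l=\gamma_l(v)\bigl(y_{l,\infty}(v)-y_l\bigr), \tag{6.1}$$

with finitely many currents and gating variables. We assume the following.

- The capacitances $C_i$ are positive, and the gap-junction conductances satisfy $c_{ij}=c_{ji}\ge0$.
- The functions $\gamma_l$ and $y_{l,\infty}$ are continuous, and $\gamma_l\ge\gamma>0$. Each $y_{l,\infty}$ takes values in a compact interval $Y_l$, and $Y=\prod_lY_l$.
- The conductances $g_{is}$ are continuous, bounded, and Lipschitz in $y$ uniformly in $v$. The total conductance of each cell, including the leak, is at least some $g_0>0$.

In $\sum_iC_iv_i\dot v_i$, the gap junctions contribute $-\frac12\sum_{i,j}c_{ij}(v_i-v_j)^2\le0$. The other drift terms contribute at most $C|v|-g_0|v|^2$. Hence (A1) holds in the variables $\sqrt{C_i}\,v_i$.

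For a prescribed voltage, two solutions of the gating equations satisfy
$$|y_l(t)-y_l'(t)|\le e^{-\gamma t}|y_l(0)-y_l'(0)|.$$
So (A2) holds with $\delta(t)=Ce^{-\gamma t}$, and we may take $\varepsilon_n=\theta^n$.

The class (6.1) contains the Hodgkin–Huxley and Morris–Lecar equations with their usual unbounded rate functions. It also contains networks of such cells with gap junctions and first-order chemical synapses. Both single-cell examples of [HM2] belong to it.

The $\beta$-cell network of [HM2] belongs to it as well, with the usual signs of the currents and with Chay's calcium influx $m_\infty^3h_\infty(E_{Ca}-v)$ [Ch]. For the parameters listed in [HM2], this influx is bounded and exceeds $-3\cdot10^{-4}$. The leak therefore keeps the total conductance positive.

**Remark 6.1.** Suppose that two gating variables have identical kinetics. Then the set $\{y_1=y_2\}$ and its complement are both invariant. The laws of $X_k$ started in these two sets are mutually singular for every $k$. Thus no Doeblin bound is available for the class (6.1) as a whole.

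### 6.2. Bursting and mixed-mode oscillations

Let $\ell$ be a nonzero linear functional on $\mathbb R^m$, such as the voltage of one cell or the mean voltage of the network. For levels $\ell_-<\ell_+$, define the threshold detector

$$\tau'=\inf\{t\ge\Delta:\ \ell(v_t)\le\ell_-\},\qquad \tau=\inf\{t\ge\tau':\ \ell(v_t)\ge\ell_+\}. \tag{6.2}$$

The corresponding PM is the return map to the section $\{\ell(v)=\ell_+\}$.

**Lemma 6.2.** *Under (A1), the stopping time (6.2) satisfies (R2).*

*Proof.* Let $E$ be the event that, during $[0,1]$, the process $\ell(v_t)$ visits $(-\infty,\ell_-]$ and afterwards $[\ell_+,\infty)$. By (A1), the law of $v_0+\sigma PW$ on $[0,1]$ has entropy at most $C\omega(x)$ relative to $\mathbb P_x$. So (3.7) gives $\mathbb P_x(E)\ge c_R>0$ whenever $\omega(x)\le R$.

By Itô's formula, $\mathbb E_x\omega(v_1)\le\rho_2\omega(x)+C_4$ with $\rho_2<1$. Take
$$R=2C_4/(1-\rho_2),\qquad \beta'=c_R/(2C_4),\qquad \Psi=1+\beta'\omega.$$
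Then
$$\mathbb E_x[\Psi(v_1);E^c]\le\begin{cases}1-c_R/2+\rho_2\beta'\omega(x),&\omega(x)\le R,\\[2pt] 1+\frac{1+\rho_2}2\,\beta'\omega(x),&\omega(x)>R.\end{cases}$$
In both cases this is at most $\rho_3\Psi(x)$, for some $\rho_3<1$.

If $\tau>\Delta+n$, then $E$ fails in each of the $n$ unit intervals following time $\Delta$. Hence
$$\mathbb P_x(\tau>\Delta+n)\le\rho_3^n\,\mathbb E_x\Psi(v_\Delta)\le C\rho_3^n\,\omega(x).\qquad∎$$

The recordings below satisfy (R1) by construction. They satisfy (R3) because each letter is produced by a nonempty open set of paths on a finite time interval.

**Bursting.** Choose $\ell_\pm$ so that (6.2) detects spikes, and fix $T>\Delta$. Label an interspike interval *short* if $\tau\le T$, and *long* otherwise. Let $A=\{\text{short}\}$, and let $\nu$ be the index of the $k$-th long interval. By Theorem 2.2 and induction on $k$, $\nu$ is a.s. finite. The variable $N$ is the number of spikes in the burst that follows. For every network (6.1) and every $\sigma>0$, we obtain

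$$\mathbb P_x(N=n)=c\,p\,(1-p)^{n-1}\bigl(1+O(\theta^n)\bigr), \tag{6.3}$$

where $p$ depends neither on $x$ nor on $k$.

More generally, one may label $\tau$ by any partition of $(\Delta,\infty)$ into finitely many intervals of positive length. By Theorem 2.4, the stationary sequence of quantized interspike intervals is a Gibbs measure with a Hölder potential.

**Mixed-mode oscillations.** Place $\ell_\pm$ within the range of the small oscillations, and fix a spike threshold $\ell_s>\ell_+$. Label a cycle *small* if $\max_{[\Delta,\tau]}\ell(v_t)<\ell_s$, and *large* otherwise. Let $A=\{\text{small}\}$, and let $\nu$ be the index of the $k$-th large cycle. Then $N-1$ is the number of small oscillations before the next spike, and (6.3) holds again.

A stable limit cycle is not needed for (6.3). Its effect is to make $p$ small.

**Proposition 6.3.** *Let the coefficients of (6.1) be $C^1$. Suppose that for $\sigma=0$ there is a periodic orbit of period $T_0$ whose nontrivial multipliers lie inside the unit circle. Assume also that:*

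- *along the orbit, $\ell(v)$ takes each of the values $\ell_\pm$ exactly twice per period, with nonzero derivative;*
- *the time from the upward crossing of $\ell_+$ to the next crossing of $\ell_-$ exceeds $\Delta$;*
- *$T_0<T$ in the case of bursting, or $\ell(v)<\ell_s$ on the orbit in the case of mixed-mode oscillations.*

*Then $0<p\le e^{-c/\sigma^2}$ for some $c>0$ and all small $\sigma$.*

*Proof.* In an adapted norm on the section, choose a small ball $U$ about the point of upward crossing, such that the deterministic PM maps $U$ into a smaller concentric ball. By transversality there is $c_1>0$ with the following property. If a trajectory starts in $U$ and stays within $c_1$ of the deterministic solution on $[0,2T_0]$, then $a_1\in A$ and $X_1\in U$.

By Gronwall's inequality, this happens whenever $\sigma\max_{t\le2T_0}|W_t|$ is below a fixed positive constant. For small $\sigma$, that event has probability at least $1-e^{-c/\sigma^2}$. Hence
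$$\mathbb P_x(A^n)\ge(1-e^{-c/\sigma^2})^n,\qquad x\in U.$$
Comparison with (2.4) proves the claim. ∎

### 6.3. Network rasters

Fix a bin width $T\ge\Delta$ and a threshold $v_*$. Let $\tau=T$, and let the letter be the set of cells $i$ for which $\max_{[\Delta,T]}v_i\ge v_*$. For small $\Delta$, this is the usual raster with a short blind interval at the start of each bin. For $\Delta=T$, it is the thresholded sampled voltage.

Conditions (R1)–(R3) are immediate. By Theorem 2.4, the stationary raster of every network (6.1) is a Gibbs measure with a Hölder potential. For these recordings, this answers the question of [CMC] in the Hodgkin–Huxley and Morris–Lecar cases.

Two consequences concern data analysis. First, prediction from the last $n$ bins differs from prediction from the entire past by a factor $1+O(\theta^n)$, whatever the past is. Second, let $H_n$ be the entropy of $n$ consecutive bins, and put $\mathfrak h=-\int\varphi\,d\mu$. Then
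$$H_{n+1}-H_n=-\int\log\mu(a_0\mid a_{-n}\dots a_{-1})\,d\mu=\mathfrak h+O(\theta^n).$$
It follows that $H_n=n\mathfrak h+\mathrm{const}+O(\theta^n)$. This is the form assumed when entropy rates of spike trains are estimated by extrapolation in $1/n$ [SKRB].

## 7. Discussion

In [HM2], the geometric tails of burst sizes and of numbers of small oscillations were attributed to weak random perturbations of a stable limit cycle. Our results show that these tails have a more general origin. They occur in every model of the form (6.1), at every noise intensity, because the gating variables forget their initial values under voltage clamp. A geometric tail is therefore not by itself evidence of a limit cycle. The cycle shows in the size of the parameter, as in Proposition 6.3. The same mechanism governs all other patterns of the record and makes its stationary law a Gibbs measure.

The results have several limits. The constants are not claimed to be uniform as $\sigma\to0$, as $\Delta\to0$, or as the alphabet is refined. In particular, we do not treat exactly observed spike times. The letters must be read from the voltages, so exits defined through gating variables are not covered. The noise is additive, which excludes channel noise and the state-dependent noise allowed in [HM2]. Finally, (A1) and (A2) exclude polynomial models with unbounded recovery variables, such as the FitzHugh–Nagumo equations.
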